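# The Price of Frozen Codes in Online ℓ₁-Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream of documents can be summarized by a non-negative dictionary and one non-negative code per document. The regret bound of Kasiviswanathan, Wang, Banerjee and Melville for this task is $O(\sqrt T)$ plus a term that compares the online codes with the batch codes. We ask how large the dictionary must be before any online coding rule can make that term sublinear. We consider worst-case noiseless streams with $k$ topics over $m$ words, and allow the dictionary to be refitted in hindsight. When every topic has an anchor word, $\Theta(\min\{m,k^2\})$ atoms are necessary and sufficient. Without anchor words, $\Omega(k^3\log m/\log(k\log m))$ atoms are necessary, provided $k\ge3$ and $m$ exceeds a fixed power of $k$, while $2^{O(k)}\log m$ atoms suffice. For each fixed $k\ge 3$ this determines the dependence on $m$ up to a $\log\log m$ factor. In particular, no dictionary size independent of the vocabulary suffices even for three topics. The lower bounds hold for randomized rules with unlimited computation.

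## 1 Introduction

A system that monitors news or social media encodes each document on arrival as a non-negative combination of dictionary atoms. Re-encoding the whole archive whenever the dictionary changes is expensive, so it is natural to keep old codes *frozen* and update only the dictionary. The emerging-topic detector of Kasiviswanathan *et al.* [13] works this way.

Frozen codes also underlie the analysis of online $\ell_1$-dictionary learning by Kasiviswanathan, Wang, Banerjee and Melville [14]. Their Theorem 4.6 bounds the regret by

$$O(\sqrt T)+\sum_{t=1}^T\|A^{\rm opt}E_t\|_1, \tag{1}$$

where $E_t$ is the difference between the online and batch codes at time $t$. They obtain sublinear regret by assuming $\sum_t\|E_t\|=o(T)$, and ask whether the analysis extends to other cases. They also remark that frozen codes degrade the dictionary over time.

We show how far an analysis of this kind can go. We let the online coder be arbitrary, give it $K$ atoms for a stream generated exactly by $k$ topics, and require only that *some* dictionary chosen at the end decode its codes with total error $o(T)$. This requirement is weaker than asking that (1) be sublinear. The least $K$ for which it can be met is as follows.

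| Streams | Necessary | Sufficient |
|---|---|---|
| $k$ topics with anchor words | $\Omega(\min\{m,k^2\})$ | $\min\{m,k^2\}$ |
| $k\ge3$ topics, $m\ge k^{C}$ | $\Omega\big(k^3\log m/\log(k\log m)\big)$ | $2^{O(k)}\log m$ |
| three topics, $m\to\infty$ | $\Omega(\log m/\log\log m)$ | $O(\log m)$ |

Here $C$ is an absolute constant. Below the necessary sizes, the bound (1) and the reconstruction error of every frozen-code method are $\Omega(T)$ in the worst case, although the batch error is zero. At the sufficient sizes, deterministic coders achieve zero error. Our hard streams are fixed in advance but are not i.i.d. The lower bounds concern decoding by a single dictionary, and do not bound the running loss of a dictionary that changes with time.

**Related Work.** Irrevocable codes with a decoder chosen in hindsight were studied for PCA by Boutsidis *et al.* [5], and later in [3, 6]. There, near-linearly many coordinates in $k$ suffice at fixed accuracy. On noiseless data, Gram–Schmidt needs only $k$, so our lower bounds are caused by non-negativity. Nikolov *et al.* [16] factor a matrix online within polylogarithmic factors of its $\gamma_2$ norm, again with signed factors. Mairal *et al.* [15] prove convergence of a frozen-code method for squared loss and i.i.d. data. Balcan *et al.* [2] learn Boolean features online under an anchor assumption, but may revise their representation. We know of no earlier lower bound superlinear in $k$ for frozen non-negative codes.

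Several of our tools are borrowed. The anchor condition is due to Donoho and Stodden [9], and our first algorithm repeatedly applies the extreme-ray method of Arora *et al.* [1]. Our second uses the reweighting method of Clarkson [8] and of Brönnimann and Goodrich [7]. Volume arguments against sparse approximation appear in [17]. The nested-polytope view of non-negative rank is developed in [11], and parameter counting against lifts of generic polygons is due to Fiorini *et al.* [10].

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|Z\|_1=\sum_{ij}|z_{ij}|$. The set of non-negative combinations of $S$ is $\operatorname{cone}(S)$. Logarithms are natural. A *document* is a vector $p\in\mathbb R^m_+$ with $\|p\|_1=1$, and its coordinates are *words*. A *stream* is a matrix $P=[p_1,\dots,p_T]$ of documents, one per timestep.

**Dictionary Learning Background.** Let $\mathcal A_K$ be the set of non-negative $m\times K$ matrices whose columns (*atoms*) have $\ell_1$-norm at most 1. The batch problem of [14] is

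$$\min_{A\in\mathcal A_K,\;X\ge0}\ \|P-AX\|_1+\lambda\|X\|_1. \tag{2}$$

We take $0\le\lambda<1$, since $X=0$ is optimal for $\lambda\ge1$.

A matrix is *$k$-topic* if it equals $AX$ with $A,X\ge0$ and $A$ having at most $k$ columns. It is *separable $k$-topic* if $A$ can also be chosen so that each column has an *anchor word*, meaning a row whose only nonzero entry lies in that column. Both properties survive positive rescaling of columns, repetition of columns, and addition of unused words.

**Standard Facts.** We use the following.

- **(F1)** For $0<\delta\le1$, every subset of the unit $\ell_1$-ball of $\mathbb R^n$ contains a $\delta$-net of size at most $(3/\delta)^n$.
- **(F2)** For $\epsilon\le 1/2$, every finite weighted set in $\mathbb R^k$ has a subset of size $O((k/\epsilon)\log(k/\epsilon))$ that meets each open halfspace carrying more than an $\epsilon$ fraction of the weight [12]. We call this subset an *$\epsilon$-transversal*.
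- **(F3)** Sets defined by first-order formulas over the reals are semialgebraic. Semialgebraic maps and taking closures do not increase the dimension of a semialgebraic set [4, Chapter 2].

## 3 Online Coding with Frozen Codes

In this section, we define the problem and relate it to the bound (1).

**Definition 3.1 (Frozen Coding Problem).** *An online coder with $K$ atoms is a possibly randomized rule that outputs $\hat x_t\in\mathbb R^K_+$ after seeing $p_1,\dots,p_t$. It may know $k$, $m$ and $T$. With $\hat X=[\hat x_1,\dots,\hat x_T]$, its frozen loss is*

$$F(P,\hat X)=\min_{A\ge0}\|P-A\hat X\|_1 .$$

*Let $K^*(k,m)$ be the least $K$ for which there are coders with $\sup_P\mathbb E\,F(P,\hat X)=o(T)$, where $P$ ranges over $k$-topic streams on $m$ words. Define $K^*_{\rm sep}(k,m)$ in the same way for separable streams.*

The choice $\hat x_t=p_t$ shows that $K^*\le m$. Neither the codes nor $A$ are bounded in this definition, which only strengthens the lower bounds. Our algorithms produce exact factorizations with unit-norm atoms, so their outputs are optimal solutions of (2), as the next proof shows.

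**Lemma 3.2.** *Let $P$ be a $k$-topic stream and $K\ge k$. Let $X$ be the code matrix of any optimum of (2), and let $A^{\rm opt}$ minimize $\|P-AX\|_1$ over $\mathcal A_K$. For any $\hat X$, with $E_t=\hat x_t-x_t$,*

$$\sum_t\|E_t\|_1\ \ge\ \sum_t\|A^{\rm opt}E_t\|_1\ \ge\ F(P,\hat X).$$

*Proof.* For $A\in\mathcal A_K$ we have $\|x\|_1\ge\|Ax\|_1\ge1-\|p-Ax\|_1$. So the objective of (2) is at least $\lambda T+(1-\lambda)\|P-AX\|_1$. An exact factorization with unit-norm atoms has unit-norm codes and attains $\lambda T$. Hence every optimum is exact, and $A^{\rm opt}X=P$. The middle sum therefore equals $\|P-A^{\rm opt}\hat X\|_1\ge F(P,\hat X)$. The first inequality holds because $A^{\rm opt}\in\mathcal A_K$. ∎

A lower bound on $F$ also covers weaker notions of closeness. For example, $\|X-M\hat X\|_1\ge F(P,\hat X)$ for every $M\ge0$, so relabeling, rescaling or merging atoms does not help.

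It suffices to construct short, unnormalized hard sequences.

**Lemma 3.3.** *Let $Y=[y_1,\dots,y_N]$ be a random non-negative matrix taking finitely many values, with $0<\|y_s\|_1\le U$. Suppose every deterministic online coder with $K$ atoms has expected frozen loss at least $\Phi$ on $Y$. Then for $T\ge N$, every randomized coder with $K$ atoms has $\mathbb E F\ge\Phi T/(2NU)$ on some stream obtained by normalizing and repeating the columns of a value of $Y$.*

*Proof.* Present each $y_s/\|y_s\|_1$ in a block of $n=\lfloor T/N\rfloor$ copies, and pad with further copies of the last. Fix the coder's randomness. Let $x_s$ be $\|y_s\|_1$ times the average code in block $s$. This defines a deterministic online coder for $Y$. By convexity, $\|y_s-Ax_s\|_1$ is at most $U/n$ times the error of $A$ on block $s$. So the expected loss on the stream is at least $n\Phi/U$. Average over the coder's randomness and take the worst value of $Y$. ∎

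An identity matrix has positive distance from the matrices of smaller rank. Lemma 3.3 thus gives $K^*\ge K^*_{\rm sep}\ge\min\{k,m\}$.

## 4 Streams with Anchor Words

### 4.1 An Exact Coder

The coder opens a new block of atoms whenever the span of the documents grows.

> **Algorithm 1: ANCHOR**
>
> Let $V=\operatorname{span}(p_1,\dots,p_t)$, and view each word as a linear functional on $V$.
>
> **If** $V$ grew at time $t$:
> - Choose a set $I$ of words, one on each extreme ray of the cone generated by all words.
> - Express every word as a non-negative combination of $I$. This gives $B\ge0$ with $p=Bp_I$ for all $p\in V$.
> - Append the normalized columns of $B$ to the dictionary.
>
> **Output** $(p_t)_I$, scaled by the column norms of $B$, on the latest block, and zero elsewhere.

**Lemma 4.1.** *On separable $k$-topic streams, ANCHOR uses at most $k^2$ atoms and has frozen loss zero.*

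*Proof.* Every row of $P$ is a non-negative combination of the anchor rows. Hence at most $k$ words generate the cone of words on $V$. This cone is pointed, because its members are non-negative on documents that span $V$. It is therefore generated by its extreme rays, of which there are at most $k$. Finally, $V$ grows at most $k$ times. ∎

**Running Time.** Each new block requires $O(m)$ linear programs.

### 4.2 A Matching Lower Bound

**Proof Flow.** The stream cycles through $h$ documents, and from time to time a few random words fall out of use. In hindsight each such word costs one extra topic. An online coder cannot foresee which words these are. Lemma 4.2 shows that it must spread most words over many coordinates. Lemma 4.3 shows that when such a word disappears, the coder must abandon many coordinates or incur an error.

Fix $k\le K\le k^2/256$ and set

$$h=4\lfloor k/8\rfloor,\qquad R=\lceil16K/h\rceil,\qquad d=\lfloor h/R\rfloor,\qquad\delta=10^{-4}\sqrt{h/K}.$$

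Then $k/4\le h\le k/2$, $R\le h$, and $h/2\le Rd\le h$.

**Lemma 4.2.** *There are $f_1,\dots,f_{32K}\in[0,1]^h$ with the following property. For all $u_1,\dots,u_K\in\mathbb R^h_+$, fewer than $8K$ of the $f_w$ lie within $\ell_1$-distance $\delta h$ of a non-negative combination of at most $h/4$ of the $u_c$.*

*Proof.* Draw the $f_w$ independently and uniformly. We may assume each $u_c$ lies in the probability simplex. The coefficients of a combination within $\delta h$ of $f_w$ then sum to at most $2h$.

By (F1), round each $u_c$ to a $\delta$-net of the simplex, and round the coefficient vector to a $2\delta h$-net. Each rounding moves the combination by at most $2\delta h$. So $f_w$ is within $5\delta h$ of one of at most $\binom K{h/4}(3/\delta)^{h/4}$ points determined by the rounded tuple.

An $\ell_1$-ball of radius $5\delta h$ has volume $(10\delta h)^h/h!\le(10e\delta)^h$. For a fixed rounded tuple, the event above therefore has probability at most

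$$\Big(12e(10e)^4\,\delta^3K/h\Big)^{h/4}\le(\delta/3)^{h/4}.$$

There are at most $(3/\delta)^{hK}$ rounded tuples. The probability that one of them serves $8K$ of the vectors is at most $(3/\delta)^{hK}\,2^{32K}(\delta/3)^{2hK}<1$. ∎

**The Hard Sequence.** There are $32K$ ordinary words and $h$ anchor words. The sequence has $R+1$ stages, and stage $r$ consists of vectors $y_{r,1},\dots,y_{r,h}$. Initially all ordinary words are *alive*. After each stage $r\le R$, a uniformly random set of $d$ living words dies. The vector $y_{r,j}$ equals 1 on anchor $j$, equals $f_w(j)$ on each living word $w$, and is zero elsewhere.

This sequence is separable with $h+Rd\le k$ topics. Indeed, take the $h$ vectors of the last stage, together with a single-word topic for each word that dies.

Fix a deterministic coder, and let $u_{c,r}\in\mathbb R^h_+$ list the values of code coordinate $c$ during stage $r$. Put

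$$\mu_c(r)=\|u_{c,r}\|_1,\qquad M_c=\sum_r\mu_c(r),\qquad\eta=\frac{\delta}{2(R+1)}.$$

Assign coordinate $c$ to the last stage $r(c)$ for which $\sum_{r\ge r(c)}\mu_c(r)\ge\eta M_c$. Call a stage *light* if at most $h/4$ coordinates are assigned to it. Call $w$ *hard at stage $r$* if $f_w$ is farther than $\delta h$ from every non-negative combination of at most $h/4$ of the vectors $u_{1,r},\dots,u_{K,r}$.

**Lemma 4.3.** *Suppose $w$ is hard at a light stage $r$ and dies right after it. Then every $A\ge0$ has total error $e_w\ge\delta^2h/(12(R+1))$ on word $w$.*

*Proof.* Let $a_c=A_{wc}$. If $r(c)>r$, then $\sum_{r'>r}\mu_c(r')\ge\eta M_c\ge\eta\mu_c(r)$. The word is zero after stage $r$, so

$$\sum_{c:\,r(c)>r}a_c\mu_c(r)\le e_w/\eta .$$

If $r(c)<r$, then $\mu_c(r)\le\eta M_c$. The word has total mass at most $(R+1)h$, so

$$\sum_{c:\,r(c)<r}a_c\mu_c(r)\le\eta\sum_ca_cM_c\le\eta\big((R+1)h+e_w\big)=\delta h/2+\eta e_w .$$

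Removing both groups of coordinates from the reconstruction in stage $r$ gives

$$\delta h<\Big\|f_w-\sum_{c:\,r(c)=r}a_cu_{c,r}\Big\|_1\le\delta h/2+3e_w/\eta .$$

Hence $e_w\ge\eta\delta h/6$. ∎

**Theorem 4.4.** *There is an absolute constant $c_0>0$ such that the following holds. Let $k\le K\le k^2/256$, $m\ge33K$ and $T\ge17K$. Every randomized online coder with $K$ atoms has*

$$\mathbb E\,F(P,\hat X)\ge c_0\,(k/K)^4\,T$$

*on some separable $k$-topic stream. Consequently, $K^*_{\rm sep}(k,m)=\Theta(\min\{m,k^2\})$ for all $k,m\ge1$.*

*Proof.* Consider a deterministic coder on the hard sequence. The words that are hard at stage $r$ are determined before the deaths following that stage are drawn. By Lemma 4.2 there are at least $24K$ of them, and at most $h$ are already dead. So at least half of the living words are hard. In expectation, at least $Rd/2$ words die right after a stage at which they are hard.

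Fewer than $4K/h\le R/4$ stages are not light, and they account for at most $Rd/4$ deaths. Lemma 4.3 thus applies to at least $Rd/4\ge h/8$ words in expectation. The expected frozen loss is at least

$$\Phi=\frac{\delta^2h^2}{96(R+1)}.$$

The sequence has length $(R+1)h\le17K$, uses at most $33K$ words, and has column norms at most $33K$. Lemma 3.3 gives the stated bound.

For the last claim, the upper bound is Lemma 4.1 together with $K^*_{\rm sep}\le m$. If $\min\{m/33,k^2/256\}\ge k$, the lower bound follows from the first claim. Otherwise $\min\{m,k^2\}<256k$, and it follows from $K^*_{\rm sep}\ge\min\{k,m\}$. ∎

**Remark.** The latest block of ANCHOR has at most $k$ atoms and reconstructs every document that does not enlarge $V$. A learner free to discard old atoms therefore has running reconstruction error at most $k$ on these streams. The quadratic cost arises from having to decode all the codes with one dictionary.

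## 5 General Streams

### 5.1 An Exact Coder

For $k\le2$, the cone $V\cap\mathbb R^m_+$ has $\dim V$ extreme rays. Appending them whenever $V$ grows uses at most three atoms. For larger $k$ we select extreme rays by reweighting. Let $L=k2^k$.

> **Algorithm 2: REWEIGHT**
>
> Let $V=\operatorname{span}(p_1,\dots,p_t)$, and let $\mathcal E$ be the unit-norm generators of the extreme rays of $V\cap\mathbb R^m_+$.
>
> **If** $V$ grew at time $t$: give each element of $\mathcal E$ weight 1, and append a $\frac1{2L}$-transversal $S\subseteq\mathcal E$ to the dictionary.
>
> **While** $p_t\notin\operatorname{cone}(S)$:
> - Find a linear functional $f$ with $f(p_t)>0$ and $f\le0$ on $S$.
> - Double the weights on $\{e\in\mathcal E:f(e)>0\}$.
> - Compute a new $\frac1{2L}$-transversal $S$ and append it.
>
> **Output** a non-negative representation of $p_t$ over $S$.

**Theorem 5.1.** *On $k$-topic streams with $m\ge2$, REWEIGHT uses $2^{O(k)}\log m$ atoms and has frozen loss zero.*

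*Proof.* Write $P=AX$ with at most $k$ topics, and fix one of the at most $k$ values of $V$. An extreme ray of $V\cap\mathbb R^m_+$ is determined by $\dim V-1$ zero coordinates, so $|\mathcal E|\le m^k$.

The cone $\{x\ge0:Ax\in V\}$ has at most $2^k$ extreme rays, since each is determined by its support. Apply Carathéodory's theorem to their images under $A$. This gives $H\subseteq\mathcal E$ with $|H|\le L$ whose cone contains all documents of the stream that lie in $V$.

Each doubled set meets $H$, because $f(p_t)>0$. It misses $S$, so it carries at most a $1/(2L)$ fraction of the weight. After $n$ doublings,

$$2^{n/L}\le\text{total weight}\le m^ke^{n/(2L)},$$

and hence $n\le6Lk\log m$. By (F2), each transversal has $2^{O(k)}$ elements. ∎

### 5.2 A Lower Bound That Grows with the Vocabulary

**Proof Flow.** The documents encode points of a hidden simplex whose vertices are revealed at finer and finer scales. If a new code is a linear combination of earlier codes, the new document must lie in a polyhedron that the coder has already committed to. That polyhedron has few parameters, so it cannot anticipate all possible refinements (Lemmas 5.2 and 5.3). A suitable refinement therefore raises the rank of the code matrix (Lemma 5.5).

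There are $\Theta(k)$ vertices, each refined in $\Theta(k)$ planes. The process is run $\Theta(k)$ times on fresh words, with one extra topic per run to conceal those words until they are needed (Lemma 5.4).

Fix $k\ge3$ and $K\ge1$, and set

$$g=\max\{1,\lfloor k/4\rfloor\},\quad v=2g+1,\quad u=\max\{1,k-v\},\quad D=\Big\lceil\frac{K+1}{uvg}\Big\rceil,\quad b=(K+1)^2 .$$

Since $g\ge k/7$ and $u,v\ge k/4$, we have $k^3/112\le uvg\le k^3$. For $z\in\mathbb R^2$ let $\varphi_\theta(z)=z^{(2)}-2\theta z^{(1)}$.

A *configuration* consists of an integer $0\le n\le K$, points $z_1,\dots,z_n\in\mathbb R^2$, vectors $\xi_1,\dots,\xi_K\in\mathbb R^n$, and a set $G\subseteq[n]$. For $J\subseteq[K]$, call $\alpha\in\mathbb R^n$ *$J$-feasible* if

$$\langle\xi_c,\alpha\rangle\ge0\ \ (c\in J),\qquad\sum_{s\in G}\alpha_s=1,\qquad\sum_{s\notin G}\alpha_s=0 .$$

Let $\operatorname{val}_J(\theta)\in[-\infty,\infty]$ be the infimum of $\varphi_\theta(\sum_s\alpha_sz_s)$ over $J$-feasible $\alpha$.

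**Lemma 5.2.** *Fix $\theta_1,\dots,\theta_b\in\mathbb R$. For almost every $\tau\in\mathbb R^b$ there is $\epsilon_0>0$ such that every configuration has an index $i$ with $|\operatorname{val}_J(\theta_i)-\tau_i|>\epsilon_0$ for all $J$.*

*Proof.* Fix $n$, $G$ and $J_1,\dots,J_b$. The map $(z,\xi)\mapsto(\operatorname{val}_{J_i}(\theta_i))_{i\le b}$ is semialgebraic on the set where it is finite. Its domain has dimension at most $K(K+2)<b$. By (F3), the closure of its image is a null set. Let $Z$ be the union of these finitely many closures. For $\tau\notin Z$, take any positive $\epsilon_0$ below the $\ell_\infty$-distance from $\tau$ to $Z$. ∎

For each $(j,\gamma)\in[v]\times[g]$, take a complete $b$-ary tree $\mathcal T_{j\gamma}$ of depth $D$. For each $\gamma$, regard the roots of $\mathcal T_{1\gamma},\dots,\mathcal T_{v\gamma}$ as siblings.

**Lemma 5.3.** *Each node $\nu$ can be given a number $\theta_\nu$ and a point $\zeta_\nu\in\mathbb R^2$ so that the following hold.*

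*(a) Let $w^0_{j\gamma}$ be the point at the root of $\mathcal T_{j\gamma}$. The $v$ vectors $w^0_j=(w^0_{j1},\dots,w^0_{jg})\in\mathbb R^{2g}$ are affinely independent.*

*(b) If $\nu$ equals or descends from $\mu$, and $\mu'\ne\mu$ is a sibling of $\mu$, then $\varphi_{\theta_\nu}(\zeta_\mu)<\varphi_{\theta_\nu}(\zeta_{\mu'})$.*

*(c) There is $\epsilon_0>0$ such that, for every internal node and every configuration, some child $\nu$ satisfies $|\operatorname{val}_J(\theta_\nu)-\varphi_{\theta_\nu}(\zeta_\nu)|>\epsilon_0$ for all $J$.*

*Proof.* Start with $\zeta_\nu=(\theta_\nu,\theta_\nu^2)$. The $2g+1$ functions $1,s_1,s_1^2,\dots,s_g,s_g^2$ on $\mathbb R^g$ are linearly independent. So generic values of $\theta$ at the roots are distinct and satisfy (a).

Proceed level by level. Give the children of each node distinct values within $\Delta/10$ of their parent's, where $\Delta$ is the least gap between siblings at the parent's level. Gaps shrink by a factor of at least 5 per level, so all descendants of that parent stay within $\Delta/8$ of it. Since $\varphi_{\theta_\nu}(\zeta_\mu)=(\theta_\mu-\theta_\nu)^2-\theta_\nu^2$, property (b) follows.

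Finally, perturb the second coordinate of every non-root $\zeta_\nu$. Small perturbations preserve (a) and (b). Almost all of them give (c), by Lemma 5.2 applied at each of the finitely many internal nodes. ∎

**The Hard Sequence.** Let $\sigma>0$ be small. Below, constants in $O(\cdot)$ may depend on the labeled trees, but not on $\sigma$, the play, or the coder.

There are $N=uvgD\ge K+1$ rounds, divided into $u$ consecutive stages. Each stage devotes $D$ rounds to each tree, in a fixed order. At the start of a stage, a pebble is placed at the root of every tree. If round $t$ is devoted to $\mathcal T_{j\gamma}$, its pebble moves to a child $\nu_t$, and we set

$$w^t_{j\gamma}=w^{t-1}_{j\gamma}+\sigma^t\zeta_{\nu_t},\qquad q_t=(1-\sigma^{t+1/2})\,w^t_j+\frac{\sigma^{t+1/2}}{v}\sum_{i=1}^vw^t_i .$$

All other components of $w^t$ are unchanged. Write $q_{t\gamma}\in\mathbb R^2$ for the $\gamma$th component of $q_t$. A *play* is a choice of all $N$ moves.

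For a stage $r$ and a non-root node $\nu\in\mathcal T_{j\gamma}$, let $t(r,\nu)$ be the round of stage $r$ in which that tree's pebble reaches the depth of $\nu$. Let $\tilde w_{r,\nu}$ be the value of $w_{j\gamma}$ at the start of stage $r$, plus $\sum_\mu\sigma^{t(r,\mu)}\zeta_\mu$, summed over the non-root nodes on the path to $\nu$, including $\nu$. This is where $w_{j\gamma}$ would be on reaching $\nu$. Define

$$\kappa_{r,\nu}=\varphi_{\theta_\nu}(\tilde w_{r,\nu})-\sigma^{t(r,\nu)+1/2},$$

which depends only on moves made before stage $r$. Let $\Lambda$ be the maximum of $|\kappa_{r,\nu}|$ over all $r$, all $\nu$ and all plays.

The vocabulary has a word for each pair $(r,\nu)$ and a *marker* word for each stage. If round $t$ is in stage $r$, then $y_t$ equals 1 on marker $r$ and 0 on the other markers. For each non-root node $\nu$ of any tree with second index $\gamma$,

$$y_t(r',\nu)=\begin{cases}\varphi_{\theta_\nu}(q_{t\gamma})-\kappa_{r,\nu},&r'=r,\\ \varphi_{\theta_\nu}(q_{t\gamma})+\Lambda,&r'\ne r.\end{cases}\tag{3}$$

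Thus $y_t$ depends only on the first $t$ moves. For the node $\nu_t\in\mathcal T_{j\gamma}$ chosen in round $t$ we have $\tilde w_{r,\nu_t}=w^t_{j\gamma}$, so

$$y_t(r,\nu_t)=O(\sigma^{t+1/2}).\tag{4}$$

**Lemma 5.4.** *For all sufficiently small $\sigma$ and every play, $[y_1,\dots,y_N]$ is $k$-topic.*

*Proof.* The barycentric coordinates of $q_t$ with respect to $w^t_1,\dots,w^t_v$ are at least $\sigma^{t+1/2}/v$. Also $w^N-w^t=O(\sigma^{t+1})$. By Lemma 5.3(a), barycentric coordinates are Lipschitz in the vertices near $w^0$. Hence, for small $\sigma$,

$$q_t=\sum_i\beta_{ti}w^N_i,\qquad\beta_{ti}\ge0,\qquad\sum_i\beta_{ti}=1 .$$

For $i\in[v]$, let the topic $a_i$ vanish on the markers, and for $\nu\in\mathcal T_{j\gamma}$ let

$$a_i(r,\nu)=\varphi_{\theta_\nu}(w^N_{i\gamma})-\kappa_{r,\nu}=\varphi_{\theta_\nu}(w^N_{i\gamma}-\tilde w_{r,\nu})+\sigma^{t(r,\nu)+1/2}.$$

We check that this is positive for small $\sigma$.

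- If $i\ne j$, it equals $\varphi_{\theta_\nu}(w^0_{i\gamma}-w^0_{j\gamma})+O(\sigma)$, which is positive by (b).
- If $i=j$ and the pebble visits $\nu$ in stage $r$, it equals $\sigma^{t(r,\nu)+1/2}+O(\sigma^{t(r,\nu)+1})$.
- Otherwise $i=j$, and in stage $r$ the pebble leaves the path to $\nu$ by moving to some $\mu'$ in place of its sibling $\mu$. The value is $\sigma^{t(r,\mu)}\big(\varphi_{\theta_\nu}(\zeta_{\mu'}-\zeta_\mu)+O(\sigma^{1/2})\big)$, which is positive by (b).

For $r\in[u]$, let the topic $a'_r$ equal 1 on marker $r$, equal $\Lambda+\kappa_{r',\nu}\ge0$ on each word $(r',\nu)$ with $r'\ne r$, and vanish elsewhere. By (3), every round $t$ of stage $r$ satisfies

$$y_t=a'_r+\sum_i\beta_{ti}a_i .$$

If $u>1$, this uses $v+u=k$ topics. If $u=1$, the $v\le k$ topics $a_i+a'_1$ suffice. ∎

**Lemma 5.5.** *For all sufficiently small $\sigma$ there is $\Phi>0$ such that every deterministic online coder with $K$ atoms has expected frozen loss at least $\Phi$ on a uniformly random play.*

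*Proof.* Suppose no such $\Phi$ exists. There are finitely many plays, so some sequence of coders has frozen loss tending to zero on every play.

*Passing to a limit.* For each coder, each history $\pi$ of at most $K$ moves, and each coordinate $c$, record the values of that coordinate along $\pi$. Normalize this vector to unit $\ell_1$-norm unless it is zero.

For each coder and each play, also take an optimal dictionary. Normalize its columns and rescale the rows of the code matrix to preserve the product. If a column is zero, replace it by any non-negative unit vector and set its row of codes to zero. The rescaled codes are bounded, since now $\|x\|_1=\|Ax\|_1$.

Pass to a subsequence along which all these objects converge. We obtain vectors $\xi_{\pi,c}$ that depend only on $\pi$, and for each play an exact non-negative factorization $Y=AX$ with $K$ atoms, such that:

$(*)$ for each prefix $\pi$ of the play with at most $K$ moves, the restriction of row $c$ of $X$ to $\pi$ is a non-negative multiple of $\xi_{\pi,c}$.

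Indeed, before the limit, that restriction equals its own norm times the recorded vector. The multiple may be zero and may depend on later moves.

*Choosing the play.* Suppose round $t\le K+1$ follows the history $\pi$, lies in stage $r$, and is devoted to $\mathcal T_{j\gamma}$. Form the configuration

$$n=t-1,\qquad z_s=\sigma^{-t}\big(q_{s\gamma}-w^{t-1}_{j\gamma}\big),\qquad\xi_c=\xi_{\pi,c},\qquad G=\{s<t:\ s\text{ is in stage }r\}.$$

Move to the child $\nu_t$ supplied by Lemma 5.3(c). After round $K+1$, move arbitrarily. Let $Y=AX$ be the limiting factorization for this play.

*The contradiction.* Since $X$ has $K$ rows, some $t\le K+1$ satisfies $x_t=\sum_{s<t}\alpha^*_sx_s$ for real coefficients $\alpha_s^*$. Multiplying by $A$ gives $y_t=\sum_{s<t}\alpha^*_sy_s$.

Use the configuration of round $t$, and let $J$ be the set of coordinates whose multiple in $(*)$ is positive. Then $\sum_{s<t}\alpha_sx_s\ge0$ holds exactly when $\langle\xi_c,\alpha\rangle\ge0$ for all $c\in J$. In particular $\alpha^*$ is $J$-feasible, since $x_t\ge0$ and the marker words supply the two equality constraints.

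Write $\nu=\nu_t$ and $\tau=\varphi_{\theta_\nu}(\zeta_\nu)$. For every $J$-feasible $\alpha$, equation (3) gives

$$\sum_{s<t}\alpha_sy_s(r,\nu)=\varphi_{\theta_\nu}\Big(\sum_{s<t}\alpha_sq_{s\gamma}\Big)-\kappa_{r,\nu}=\sigma^t\Big(\varphi_{\theta_\nu}\Big(\sum_{s<t}\alpha_sz_s\Big)-\tau+\sigma^{1/2}\Big).$$

The left side is an entry of $A\sum_s\alpha_sx_s\ge0$. Hence $\operatorname{val}_J(\theta_\nu)\ge\tau-\sigma^{1/2}$. For $\alpha=\alpha^*$ the left side is $y_t(r,\nu)$, so (4) gives $\operatorname{val}_J(\theta_\nu)\le\tau+O(\sigma^{1/2})$. Since $\epsilon_0$ does not depend on $\sigma$, this contradicts the choice of $\nu_t$ once $\sigma$ is small. ∎

**Theorem 5.6.** *Let $k\ge3$, $K\ge1$ and*

$$m\ge3k^3(K+1)^{2\lceil112(K+1)/k^3\rceil}.\tag{5}$$

*There is $\epsilon=\epsilon(k,K)>0$ such that, for all sufficiently large $T$, every randomized online coder with $K$ atoms has $\mathbb E\,F(P,\hat X)\ge\epsilon T$ on some $k$-topic stream. Consequently, there are absolute constants $c_1,C>0$ such that*

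$$K^*(k,m)\ \ge\ c_1\,\frac{k^3\log m}{\log(k\log m)}\qquad\text{for all }k\ge3\text{ and }m\ge k^C .$$

*Proof.* The construction uses at most $u+2uvg\,b^D\le3k^3(K+1)^{2D}$ words, which is at most $m$ by (5). The first claim follows from Lemmas 5.4, 5.5 and 3.3.

Now suppose $K+1\le k^3\log m/(1400\log(k\log m))$. Then $\log(K+1)\le3\log(k\log m)$. The logarithm of the right side of (5) is therefore at most

$$\tfrac12\log m+10\log(k\log m).$$

This is at most $\log m$ when $m\ge k^C$ and $C$ is large enough. So every such $K$ is below $K^*(k,m)$. Since also $K^*\ge1$, the second claim holds with $c_1=1/2800$. ∎

**Remark.** The constant $\epsilon$ comes from a compactness argument, and we give no estimate for it. By Lemma 3.2, for $K\ge k$ the loss bounds of Theorems 4.4 and 5.6 also hold for the error term in (1), whichever batch optimum is used.

## 6 Conclusion

The assumption that online codes track batch codes cannot be guaranteed by any coder with a dictionary of near-linear size, even on noiseless streams with anchor words. For such streams, over a large vocabulary, the required size is quadratic in the number of topics. Without anchor words it is at least cubic, and from three topics onward it grows with the vocabulary at a nearly logarithmic rate.

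Three questions remain. The dependence on $k$ for general streams lies between roughly $k^3$ and $2^{O(k)}$. For fixed $k$, a factor of $\log\log m$ separates our bounds. Finally, we do not know the optimal loss below the quadratic threshold, where Theorem 4.4 gives $\Omega((k/K)^4T)$.
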